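# THE SPECTRA OF COMPACT AND HILBERT-SCHMIDT EVERYWHERE-POSITIVE MARKOV OPERATORS

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

When the transition operator of a Markov chain is compact, its eigenvalues give the exponential rates, and the frequencies of oscillation, with which the chain approaches stationarity. Compactness is therefore a standard tool in the analysis of Markov chain Monte Carlo (Schervish and Carlin, 1992; Qin, Hobert, and Khare, 2019). Baxter and Rosenthal (1995) proved that if an everywhere-positive chain has a compact operator, then the eigenvalue 1 is simple and the rest of the spectrum lies in a smaller disc. They pointed to the Hilbert-Schmidt property as the practical way to verify their hypothesis. Later work has obtained spectral gaps from weaker hypotheses (Wang, 2014; Miclo, 2015; Glück, 2020). Here we take up the converse question: which spectra can these chains have?

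On a finite state space this is a form of the nonnegative inverse eigenvalue problem, which goes back to a question of Kolmogorov (see Karpelevich, 1951). Boyle and Handelman (1991) solved the version in which the number of states is unrestricted and the eigenvalue 0 is ignored; see also Kim, Ormes, and Roush (2000) and Laffey (2012). For stochastic matrices with positive entries, the only condition beyond those of Perron is that every power sum of the eigenvalues be positive. This theorem does not pass to the limit, since it gives no compactness for the realizing matrices, and its conditions are no longer necessary on infinite state spaces. We know of no earlier characterization of infinite spectra.

We give a complete answer for both classes considered by Baxter and Rosenthal. Theorem 1 says that for compact operators there are no restrictions beyond the evident ones. Theorem 2 says that for Hilbert-Schmidt operators the additional restrictions are exactly square-summability and positivity of the power sums from the second one on. Theorem 3 treats the other Schatten classes of index at least 1. It leaves a logarithmic gap at the integer indices $3,4,\dots$, and at index 1 it concerns countable state spaces only. The chains we construct are in general not reversible. The proofs do not use the Boyle-Handelman theorem, and they yield a short proof of it for positive matrices.

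We now fix notation and state the results.

Let $P$ be a Markov transition function on a measurable space, with invariant probability measure $\pi$. We call $P$ *everywhere-positive* if
$$P(x,dy)=p(x,y)\,\pi(dy),$$
where $p$ is jointly measurable and $p(x,\cdot)>0$ almost everywhere for each $x$. We also write $P$ for the associated operator on complex $L^2(\pi)$. It leaves invariant the constants and the space $L^2_0(\pi)$ of functions with mean zero.

If $P$ is compact, let $\Lambda(P)$ be the list of nonzero eigenvalues of $P$ on $L^2_0(\pi)$, repeated according to algebraic multiplicity. For each $\varepsilon>0$ which is not the modulus of an eigenvalue, $P^n-\pi$ is a finite sum of terms $\lambda^nR_\lambda(n)$ with $|\lambda|>\varepsilon$, plus a remainder of norm $O(\varepsilon^n)$. Here each $R_\lambda$ is a nonzero operator-valued polynomial. In this sense $\Lambda(P)$ records all the rates of convergence of the chain.

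Call a finite or countable list $\Lambda$ of nonzero complex numbers *admissible* if its members have modulus less than 1, it is invariant under complex conjugation (with multiplicities), and for each $\varepsilon>0$ only finitely many members have modulus greater than $\varepsilon$.

**Theorem 1** *A list $\Lambda$ equals $\Lambda(P)$ for some everywhere-positive chain with compact operator $P$ if and only if $\Lambda$ is admissible.*

**Theorem 2** *A list $\Lambda$ equals $\Lambda(P)$ for some everywhere-positive chain with $\iint p^2\,d\pi\,d\pi<\infty$ if and only if $\Lambda$ is admissible,*
$$\sum_{\lambda\in\Lambda}|\lambda|^2<\infty,\qquad\text{and}\qquad 1+\sum_{\lambda\in\Lambda}\lambda^n>0\quad\text{for all } n\ge2 .$$

Let $\mathcal S_r$ denote the class of compact operators whose singular values belong to $\ell^r$. Thus $\mathcal S_2$ is the Hilbert-Schmidt class and $\mathcal S_1$ is the trace class. Consider the condition
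$$\Lambda\text{ is admissible},\qquad \sum_{\lambda\in\Lambda}|\lambda|^r<\infty,\qquad 1+\sum_{\lambda\in\Lambda}\lambda^n>0\ \text{ for all integers } n\ge r. \tag{$C_r$}$$

**Theorem 3**

*(a) If $1<r<\infty$ and $P\in\mathcal S_r$ is everywhere-positive, then $\Lambda(P)$ satisfies $(C_r)$.*

*(b) Let $1<r<\infty$ and let $\Lambda$ satisfy $(C_r)$. If $r$ is an integer, assume also that $\sum|\lambda|^r\log(1/|\lambda|)<\infty$. Then $\Lambda=\Lambda(P)$ for some everywhere-positive $P\in\mathcal S_r$.*

*(c) A list $\Lambda$ equals $\Lambda(P)$ for some everywhere-positive $P\in\mathcal S_1$ on a countable state space if and only if it satisfies $(C_1)$.*

In all three theorems the chain we construct has a countable state space and satisfies $p\ge\delta$ for some $\delta>0$. In particular it is uniformly ergodic.

As an illustration, let $\Lambda$ consist of $N$ copies of $-\alpha$, where $0<\alpha<1$. This list occurs for a finite everywhere-positive chain exactly when $N\alpha<1$, and for a Hilbert-Schmidt one exactly when $N\alpha^3<1$. It occurs for a compact one whatever the values of $N$ and $\alpha$.

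Necessity is proved in Section 1. Sections 2 and 3 contain the main construction, which proves Theorem 1 and Theorem 3(b). Section 4 completes the proofs of Theorem 2 and Theorem 3(c).

## 1. Necessity of the Conditions

In this section we prove the easy directions. The idea is that the trace of $P^n$, when it exists, is a limit of traces of nonnegative matrices.

Let $P$ be everywhere-positive and compact. Theorem 1(a) of Baxter and Rosenthal (1995) states that the adjoint of $P$ has norm less than 1 on $L^2_0(\pi)$, so the same is true of $P$. Since $P$ is real and compact, $\Lambda(P)$ is admissible.

Suppose further that $P\in\mathcal S_r$ with $r>1$, and let $n\ge r$ be an integer, so that $n\ge2$. By the theorems of Weyl and Lidskii (see Simon, 2005),
$$\sum|\lambda|^r<\infty,\qquad \operatorname{tr}P^n=1+\sum\lambda^n .$$
Choose increasing finite partitions generating a $\sigma$-field $\mathcal B_0$ such that $p$ is $\mathcal B_0\otimes\mathcal B_0$-measurable. Let $E_\nu$ be the corresponding conditional expectations, and let $P_1$ be the operator with kernel $p_1=p\wedge1$. Then $E_\nu PE_\nu\to P$ in $\mathcal S_r$ and $E_\nu P_1E_\nu\to P_1$ in $\mathcal S_2$. In the basis of indicator functions, the matrix of $E_\nu PE_\nu$ dominates that of $E_\nu P_1E_\nu$, and the latter is nonnegative. Taking traces of $n$th powers and passing to the limit gives
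$$\operatorname{tr}P^n\ \ge\ \operatorname{tr}P_1^n=\int p_1(x_1,x_2)\cdots p_1(x_n,x_1)\,\pi(dx_1)\cdots\pi(dx_n)>0 .$$
This proves Theorem 3(a), and with it the necessity in Theorem 2.

If the state space is countable and $P\in\mathcal S_1$, then $\operatorname{tr}P^n=\sum_xP^n(x,\{x\})>0$ for all $n\ge1$, the sum being over the states charged by $\pi$. This gives the necessity in Theorem 3(c).

## 2. Approximation by Finite Matrices

In this section we encode the desired spectrum in an entire function, and show that a slightly rescaled copy of this function is nearly the determinant of a positive matrix. The idea is that a small change of scale multiplies the function by $1-f$, where $f$ has positive Taylor coefficients.

For a square matrix $A$, put $D_A(z)=\det(I-zA)$. An entire function is *real* if it is real on the real axis. We call a real entire function $D$ a *Perron function* if $D(0)=1$, the only zero of $D$ in the closed unit disc is a simple zero at 1, and all the coefficients $t_n$ in
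$$-\frac{zD'(z)}{D(z)}=\sum_{n\ge1}t_nz^n$$
are positive. The model is $D_A$ for a positive stochastic matrix $A$, in which case $t_n=\operatorname{tr}A^n$. Throughout, $f_n$ denotes the $n$th Taylor coefficient at 0 of a function $f$.

**Lemma 1** *Let $D$ be a Perron function. There exist numbers $R,\eta>0$, and a matrix $A$ with positive entries, distinct nonzero eigenvalues, and spectral radius $\rho<1$, with the following property. If $F$ is a real entire function with $F(0)=1$ and $|F-D|\le\eta$ on the disc $|z|\le R$, then $h=1-F/D_A$ satisfies*
$$\inf_{n\ge1}h_n\rho^{-n}>0. \tag{1}$$

**Proof.** Write $D(z)=(1-z)G(z)$, and choose $R_1>1$ so that $G$ has no zero in $|z|\le R_1$. Then $-zG'/G=\sum_{n\ge1}(t_n-1)z^n$, so $t_n-1=O(R_1^{-n})$. Let $\rho=1-\varepsilon$ with $\varepsilon>0$ small, and set
$$\Gamma(z)=\frac{G(z)}{G(\rho z)},\qquad f(z)=1-\frac{D(z)}{D(\rho z)}=1-\Gamma(z)+\frac{\varepsilon z\,\Gamma(z)}{1-\rho z}.$$
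Uniformly on $|z|\le R_1$ we have $\Gamma=1+\varepsilon zG'/G+O(\varepsilon^2)$. The function $(\Gamma(z)-\Gamma(1/\rho))/(1-\rho z)$ is holomorphic on that disc and is $O(\varepsilon)$ on its boundary. Cauchy's estimates therefore give, uniformly in $n\ge1$,
$$f_n/\varepsilon=\Gamma(1/\rho)\,\rho^{n-1}+(t_n-1)+O(\varepsilon R_1^{-n}).$$

Restrict to $\rho>R_1^{-1/2}$. There is an $n_0$, independent of $\varepsilon$, such that for small $\varepsilon$ the right side is at least $\rho^{n-1}/2$ for all $n\ge n_0$. For each $n<n_0$ it tends to $t_n>0$ as $\varepsilon\to0$. We may thus fix $\rho$ so that the numbers $f_n\rho^{-n}$, $n\ge1$, are bounded above and below by positive constants.

Choose $R$ and $R'$ with $\rho^{-1}<R<R'<\rho^{-2}$. For every $k\ge1$ the series for $f(\rho^kz)$ converges uniformly on $|z|\le R'$. On that disc,
$$\prod_{k=1}^K\bigl(1-f(\rho^kz)\bigr)=\frac{D(\rho z)}{D(\rho^{K+1}z)}\longrightarrow D(\rho z)\qquad(K\to\infty)$$
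uniformly. Replace $f$ in this product by a Taylor polynomial of high degree. Each factor then equals $D_C$ for a nonnegative companion matrix $C$, and the product is the determinant belonging to the direct sum of these matrices. An arbitrarily small perturbation makes the direct sum entrywise positive, with distinct nonzero eigenvalues. We obtain matrices $A_\nu$ of this kind such that $D_{A_\nu}(z)\to D(\rho z)$ uniformly on $|z|\le R'$.

The only zero of $D(\rho z)$ in this disc is the simple zero $1/\rho$. By the theorems of Hurwitz and Perron, the spectral radius of $A_\nu$ is an eigenvalue and tends to $\rho$. Multiplying $A_\nu$ by a scalar, we may assume that it equals $\rho$; the convergence remains uniform on $|z|\le R$. Then $D_{A_\nu}(z)=(1-\rho z)G_\nu(z)$, and by the maximum principle $G_\nu(z)\to G(\rho z)$ uniformly on $|z|\le R$.

With $A=A_\nu$ we have
$$(1-\rho z)\bigl(f(z)-h(z)\bigr)=\frac{F(z)}{G_\nu(z)}-\frac{D(z)}{G(\rho z)} .$$
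Given $\zeta>0$, the right side is holomorphic and bounded by $\zeta$ on $|z|\le R$ once $\nu$ is large and $\eta$ is small. It follows that
$$|f_n-h_n|\le\zeta\rho^n\sum_{j\ge0}(\rho R)^{-j}.$$
For small $\zeta$ this gives (1), proving the lemma.

**Remark** Reducing the finite problem to power series of the form $1-f$ with $f_n\ge0$ is the approach of Kim, Ormes, and Roush (2000). Laffey, Loewy, and Šmigoc (2016) obtain such series by taking high roots of a characteristic polynomial. We use a change of scale instead.

## 3. An Exact Realization

In this section we prove Theorem 1 and Theorem 3(b). We attach an infinite path to the matrix $A$ of Lemma 1, and then add a strictly positive operator of rank one. The rank-one term makes the chain everywhere-positive, and it also moves the eigenvalues to their prescribed positions.

Let $m$ be a finite measure charging every point of a countable set, and write $\langle f,g\rangle=\int fg\,dm$. The *kernel* of an operator $K$ on $L^2(m)$ is the function $\kappa$ for which
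$$Kf(x)=\sum_y\kappa(x,y)f(y)m(y).$$
We write $e\otimes u$ for the operator $f\mapsto\langle u,f\rangle e$. For compact $Q$, the function
$$\Delta(z)=1-z\langle u,(I-zQ)^{-1}e\rangle$$
is meromorphic in the plane. The Weinstein-Aronszajn formula (Kato, 1976, Section IV.6) states that, for $\lambda\ne0$, the algebraic multiplicities satisfy
$$\operatorname{mult}(\lambda,\,Q+e\otimes u)=\operatorname{mult}(\lambda,Q)+\operatorname{ord}_{1/\lambda}\Delta, \tag{2}$$
where the order at a pole is negative.

**Lemma 2** *Let $Q$ be a real compact operator on $L^2(m)$ with spectral radius less than 1, and let $e,u$ be bounded real functions. Suppose that the kernel $\kappa$ of $K=Q+e\otimes u$ is bounded below by a positive constant, that $\Delta(1)=0$, and that*
$$\varphi=(I-Q)^{-1}e,\qquad\psi=(I-Q^*)^{-1}u$$
*are bounded and nonnegative. Then $K$ is similar to the operator of an everywhere-positive chain on the same set, with $\inf p>0$.*

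**Proof.** Since $\langle u,\varphi\rangle=\langle\psi,e\rangle=1$, we have $K\varphi=\varphi$ and $K^*\psi=\psi$. The lower bound on $\kappa$ then shows that $\varphi$ and $\psi$ are bounded away from 0. Put
$$P(x,\{y\})=\frac{\kappa(x,y)\varphi(y)m(y)}{\varphi(x)},\qquad \pi(y)=\frac{\psi(y)\varphi(y)m(y)}{\langle\psi,\varphi\rangle}.$$
Then $P$ is a transition function, $\pi P=\pi$, and
$$p(x,y)=\frac{\langle\psi,\varphi\rangle\,\kappa(x,y)}{\varphi(x)\psi(y)}$$
is bounded away from 0. The norms of $L^2(\pi)$ and $L^2(m)$ are equivalent, and $Pf=\varphi^{-1}K(\varphi f)$. This proves the lemma.

Note that similarity preserves both the multiplicities of eigenvalues and membership in $\mathcal S_r$. For an entire function $F$, put $M_F(t)=\max_{|z|\le t}|F(z)|$.

**Lemma 3** *Let $A$ be a positive matrix with distinct nonzero eigenvalues and spectral radius $\rho<1$. Let $F$ be a real entire function with $F(0)=1$ such that $h=1-F/D_A$ satisfies (1). Then there exist a countable set $\mathcal X$ with a finite measure $m$, a compact operator $Q$ on $L^2(m)$ with nonnegative kernel, and functions $e,u$ bounded above and below by positive constants, such that*

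*(i) $Q$ and $A$ have the same nonzero eigenvalues, with multiplicities;*

*(ii) $1-z\langle u,(I-zQ)^{-1}e\rangle=F(z)/D_A(z)$;*

*(iii) $(I-Q)^{-1}e$ and $(I-Q^*)^{-1}u$ are bounded and nonnegative;*

*(iv) $Q\in\mathcal S_r$ for every $r\ge1$ such that $\int_1^\infty t^{-r-1}\log M_F(t)\,dt<\infty$.*

**Proof.** Let $A$ be $d\times d$, with eigenvalues $\alpha_i$ and right eigenvectors $\chi_i$. Let $v$ be a positive row vector with $vA=\rho v$. Choose a positive column vector $c=\sum c_i\chi_i$ with all $c_i\neq0$. For any row vector $y$,
$$y(I-zA)^{-1}c=\sum_i\frac{c_i\,(y\chi_i)}{1-\alpha_iz}.$$
The function $H(z)=h(z)/z$ has at most simple poles, located at the points $1/\alpha_i$. So there is a unique $y$ for which
$$g(z)=H(z)-y(I-zA)^{-1}c$$
is entire, and uniqueness shows that $y$ is real. Thus $H_n=yA^nc+g_n$. By Perron's theorem $\rho^{-n}yA^n\to\gamma v$ for some real $\gamma$, and (1) forces $\gamma>0$.

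We first choose the weights of the path. There is a constant $C$ with $|g(z)|\le CM_F(|z|)$ for all $z$. The function
$$\mu(t)=\log(1+t)+\log M_F(t)$$
is continuous and increases strictly from 0 to $\infty$. Define $\xi_n$ by $\mu(\xi_n)=n$, and set
$$w_n=6/\xi_n,\qquad W_0=1,\qquad W_n=w_1\cdots w_n .$$
Then $w_n$ decreases to 0, and so $W_{j+k}\le W_jW_k$. Cauchy's estimate on the circle of radius $\xi_n$ gives
$$|g_n|\le C\,3^n\xi_n^{-n}\le C\,2^{-n}W_n .$$
The number of $n$ with $\xi_n\le t$ is at most $\mu(t)$. Hence the integral condition in (iv) implies $\sum w_n^r<\infty$.

Next we write $H$ in terms of positive quantities. Choose $M\ge1$ so large that
$$yA^M-W_Mv>0,\qquad\text{and}\qquad |g_n|\le\tfrac12W_n\,vc,\quad w_{n+1}\le\tfrac12\rho\quad\text{for } n\ge M .$$
Here inequalities between vectors are entrywise. For a small $\varepsilon>0$ define the row vectors
$$x_n=\varepsilon(n+1)\rho^nv\quad(0\le n<M),\qquad x_n=yA^n-W_nv\quad(n\ge M),$$
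and $x_{-1}=0$. Put
$$a_n=H_n-x_nc,\qquad b_n=x_n-x_{n-1}A .$$
Since $x_n=\sum_{j\le n}b_jA^{n-j}$, we have
$$H(z)=\sum_{n\ge0}a_nz^n+\Bigl(\sum_{n\ge0}b_nz^n\Bigr)(I-zA)^{-1}c. \tag{3}$$

For $n<M$ we have $b_n=\varepsilon\rho^nv>0$. If $\varepsilon$ is small, then also $b_M>0$, and $a_n>0$ for $n<M$ because $H_n=h_{n+1}>0$. For $n\ge M$,
$$a_n=g_n+W_n\,vc,\qquad b_{n+1}=W_n(\rho-w_{n+1})v .$$
Consequently the sequence $(a_n/W_n)_{n\ge0}$, and each of the $d$ components of $(b_{n+1}/W_n)_{n\ge0}$, is bounded above and below by positive constants.

For $0<\varepsilon'<1$ define an operator $L$ on $\ell^\infty$ by
$$(Ls)_k=s_k+\varepsilon'\sum_{j\ge1}2^{-j}\,\frac{W_{j+k}}{W_jW_k}\,s_{j+k}.$$
Then $\|L-I\|\le\varepsilon'$. For small $\varepsilon'$ we can therefore find numbers $e_n$ and row vectors $B_n$, with all entries bounded above and below by positive constants, such that
$$(Le)_k=a_k/W_k,\qquad (LB)_k=b_{k+1}/W_k. \tag{4}$$

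We can now define the operator. Let $\mathcal X$ be the disjoint union of a *block* of $d$ points, each of mass 1, and a *path* $\{0,1,2,\dots\}$ with $m(n)=2^{-n}$. Write $f_A$ for the column vector of values of $f$ on the block, and define
$$(Qf)_A=Af_A,\qquad (Qf)(n)=w_{n+1}f(n+1)+B_nf_A .$$
On the block let $e=c$ and $u=b_0$. On the path let $e(n)=e_n$, $u(0)=1$, and $u(n)=\varepsilon'$ for $n\ge1$.

The operator $Q$ is block triangular. One diagonal block is $A$. The other is a weighted shift with weights $\sqrt2\,w_n\to0$, which is compact and has spectrum $\{0\}$. The off-diagonal block has finite rank. This proves compactness, (i), and (iv).

For $|z|\le1$, the function $\Phi=(I-zQ)^{-1}e$ is given by $\Phi_A=(I-zA)^{-1}c$ and
$$\Phi(j)=\sum_{k\ge0}z^k\,\frac{W_{j+k}}{W_j}\,\bigl(e_{j+k}+zB_{j+k}\Phi_A\bigr). \tag{5}$$
Summing against $u\,dm$, and using (4) and then (3), we find
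$$\langle u,\Phi\rangle=b_0\Phi_A+\sum_{k\ge0}z^kW_k\bigl((Le)_k+z(LB)_k\Phi_A\bigr)=H(z).$$
This proves (ii).

The functions in (iii) are nonnegative by the Neumann series. Formula (5) with $z=1$ bounds the first of them on the path by a constant times $\sum_kW_k$. The value of the second at the point $n$ of the path is
$$2^n\sum_{j\le n}2^{-j}u(j)\,\frac{W_n}{W_j}\ \le\ \sum_{k\ge0}2^kW_k<\infty .$$
Since the block is finite, (iii) follows, and the lemma is proved.

Now let $D$ be any Perron function, and apply Lemmas 1 and 3 with $F=D$. The kernel of $K=Q+e\otimes u$ is at least $(\inf e)(\inf u)>0$, and $\Delta=D/D_A$ vanishes at 1. By (2) and (i), the nonzero eigenvalues of $K$ are exactly the reciprocals of the zeros of $D$, with multiplicities. Lemma 2 turns $K$ into an everywhere-positive chain. It remains to choose $D$.

**Proof of Theorem 1.** Let $\Lambda$ be admissible. By the Weierstrass product theorem there is a real entire function $D_0$, with $D_0(0)=1$, whose zeros are 1 and the numbers $1/\lambda$, $\lambda\in\Lambda$. Its coefficients $t_n$ tend to 1, as in the proof of Lemma 1, so they are positive beyond some $n_0$. Multiplication by
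$$\exp\Bigl(-a\sum_{n=1}^{n_0}z^n/n\Bigr)$$
adds $a$ to each of $t_1,\dots,t_{n_0}$ and changes no zeros. For large $a$ the result is a Perron function, and the theorem follows.

**Proof of Theorem 3(b).** Let $k=\lceil r\rceil\ge2$, and put
$$E(\zeta)=(1-\zeta)\exp\Bigl(\sum_{i=1}^{k-1}\zeta^i/i\Bigr),\qquad D(z)=(1-z)\prod_{\lambda\in\Lambda}E(\lambda z). \tag{6}$$
The product converges locally uniformly. Since $-\zeta E'/E=\zeta^k/(1-\zeta)$, we have $t_n=1$ for $n<k$, and $t_n=1+\sum\lambda^n$ for $n\ge k$. So $D$ is a Perron function.

We use the standard bound $\log|E(\zeta)|\le C\min(|\zeta|^{k-1},|\zeta|^k)$ (Boas, 1954, Chapter 2). For $0<\sigma<1$, the integral
$$\int_1^\infty\min\bigl((\sigma t)^{k-1},(\sigma t)^k\bigr)\,t^{-r-1}\,dt$$
is $O(\sigma^r)$ if $r<k$, and is $O\bigl(\sigma^r(1+\log(1/\sigma))\bigr)$ if $r=k$. Summing over $\sigma=|\lambda|$ verifies the integral condition in (iv). Hence $P\in\mathcal S_r$.

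**Remarks**

(I) Suppose that $\Lambda$ is finite and satisfies $(C_1)$, and take $D(z)=(1-z)\prod(1-\lambda z)$. Then $g$ is a polynomial. Choose $M>\deg g$ with $yA^M>0$, and use $W_n=1$ for $n<M$ and $W_n=0$ for $n\ge M$. Then $a_n$ and $b_{n+1}$ vanish for $n\ge M$, so only the points $0,\dots,M-1$ of the path are needed, and $K$ is a finite positive matrix. This recovers the Boyle-Handelman theorem for positive matrices.

(II) Waiting until the Perron term dominates, as we did in choosing $M$, is a familiar device in the theory of positive linear systems (Anderson, Deistler, Farina, and Benvenuti, 1996). The form $Q+e\otimes u$ is that of the splitting technique of Nummelin (1978).

## 4. The Hilbert-Schmidt Case

In this section we prove the sufficiency in Theorem 2 and in Theorem 3(c). To remove the logarithm from Theorem 3(b), we realize all but finitely many eigenvalues by a separate operator. Its kernel takes negative values, but these are so small that the rank-one term covers them.

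Let $\Lambda$ satisfy $(C_2)$. By Theorem 3(b) we may assume that $\Lambda$ is infinite. Define $D$ by (6), with $E(\zeta)=(1-\zeta)\exp(\zeta)$, and let $A,R,\eta$ be given by Lemma 1. Fix $\theta>0$ such that
$$2\theta^2R\exp(4R)\,M_{D_A}(R)\le\eta/2. \tag{7}$$
Then choose a finite conjugation-invariant sublist $\Lambda_0$ of $\Lambda$, and put
$$F_0(z)=(1-z)\prod_{\lambda\in\Lambda_0}E(\lambda z),\qquad\tau=\sum_{\lambda\in\Lambda\setminus\Lambda_0}|\lambda|^2 .$$
We take $\Lambda_0$ so large that $|F_0-D|\le\eta/2$ on $|z|\le R$, and $64\sqrt\tau\le\theta^2$.

Let $j$ index the real members and the conjugate pairs in $\Lambda\setminus\Lambda_0$, and let $\sigma_j<1$ be the corresponding modulus. Let $\Psi_j(z)$ be $E(\lambda z)$ for a real member and $E(\lambda z)E(\bar\lambda z)$ for a pair. Comparing coefficients with those of $\exp(4\sigma_jz)$, we can write
$$\Psi_j(z)=1-\sum_{n\ge2}q_{j,n}(\sigma_jz)^n,\qquad q_{j,n}\in\mathbb R,\quad|q_{j,n}|\le4^n/n!.$$

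Divide the indices into nonempty finite sets $I_1,I_2,\dots$ such that
$$\tau_k=\sum_{j\in I_k}\sigma_j^2\le4^{1-k}\tau .$$
This is done by choosing each $I_k$ so that the sum over the remaining indices is at most $4^{-k}\tau$. Put $Z=\sum_k\sqrt{\tau_k}$, so that $Z\le2\sqrt\tau$. For $j\in I_k$, put
$$\ell_k=\sqrt{\tau_k}/Z,\qquad m_j=\ell_k\sigma_j^2/\tau_k .$$
Then $\sum_k\ell_k=\sum_jm_j=1$, and $m_j\ell_k=\sigma_j^2/Z^2$ for $j\in I_k$.

Let $\mathcal Y$ be the disjoint union of the following sets:

- for each $k$, the *cube* $\Omega_k=\{-1,1\}^{I_k}$, with total mass $\ell_k$ spread uniformly;
- for each $j$, the *ladder* of points $(j,n,s)$, with $n\ge0$ and $s=\pm1$, where the point $(j,n,s)$ has mass $m_j2^{-n-2}$.

The total mass of $\mathcal Y$ is 2. Define $T=N+V$ on $L^2(\mathcal Y)$ as follows. The function $Nf$ vanishes on the cubes, and
$$(Nf)(j,n,s)=\frac{4\sigma_j}{n+1}\,f(j,n+1,s).$$
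The operator $V$ has kernel
$$V\bigl(\omega,(j,0,s)\bigr)=Zs\omega_j,\qquad V\bigl((j,n,s),\omega\bigr)=\gamma_{j,n}\,s\omega_j\qquad(j\in I_k,\ \omega\in\Omega_k),$$
and zero elsewhere, where
$$\gamma_{j,n}=2Z\,q_{j,n+2}\,n!\,4^{-n}.$$

The kernel of $N$ is nonnegative. The kernel of $V$ is bounded in absolute value by $16Z\le\theta^2/2$. The operator $N$ is a direct sum of weighted shifts with weights $4\sqrt2\,\sigma_j/(n+1)$, so it is Hilbert-Schmidt and has spectrum $\{0\}$. Hence $T$ is Hilbert-Schmidt.

**Lemma 4** *The nonzero eigenvalues of $T$, with multiplicities, are the members of $\Lambda\setminus\Lambda_0$. Moreover, for all $n\ge0$,*
$$0\le T^n1\le4^n/n!,\qquad 0\le T^{*n}1\le8^n/n!.$$

**Proof.** For $j\in I_k$, let $\mathcal H_j$ consist of the square-integrable functions which equal $x_*\omega_j$ on $\Omega_k$, equal $s\,x_n$ at $(j,n,s)$, and vanish elsewhere, where $x_*,x_0,x_1,\dots$ are scalars. These spaces are mutually orthogonal. The orthogonal complement $\mathcal H_0$ of their sum consists of the functions which are even in $s$ and which, on each cube, are orthogonal to the coordinate functions. All of these spaces are invariant under both $N$ and $V$, and $V$ vanishes on $\mathcal H_0$.

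Since $1\in\mathcal H_0$, we have $T^n1=N^n1$ and $T^{*n}1=N^{*n}1$. The stated bounds follow from the definition of $N$ and the formula
$$(N^*f)(j,n+1,s)=\frac{8\sigma_j}{n+1}\,f(j,n,s).$$
The space $\mathcal H_0$ contributes no nonzero eigenvalue.

On $\mathcal H_j$ the operator $T$ acts by
$$x_*\ \longleftarrow\ \tfrac12Zm_j\,x_0,\qquad x_n\ \longleftarrow\ \frac{4\sigma_j}{n+1}\,x_{n+1}+\ell_k\gamma_{j,n}\,x_* .$$
The first assignment is an operator of rank one. The second is a block triangular compact operator with spectrum $\{0\}$. For this decomposition the function $\Delta$ in (2) equals
$$1-\tfrac12Zm_j\ell_k\sum_{n\ge0}\gamma_{j,n}\frac{(4\sigma_j)^n}{n!}\,z^{n+2}=1-\sum_{n\ge0}q_{j,n+2}(\sigma_jz)^{n+2}=\Psi_j(z).$$
So the nonzero eigenvalues of $T$ on $\mathcal H_j$ are the one or two members of $\Lambda$ indexed by $j$. Since $T$ is compact and the spaces reduce it, the multiplicities add. This proves the lemma.

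**Proof of Theorem 2.** By Lemma 4,
$$J(z)=\theta^2z\,\langle1,(I-zT)^{-1}1\rangle$$
is a real entire function with $|J(z)|\le2\theta^2|z|\exp(4|z|)$. Put
$$F=F_0+JD_A .$$
Then $F(0)=1$, and by (7) we have $|F-D|\le\eta$ on $|z|\le R$. Also $\log M_F(t)=O(t)$. Lemmas 1 and 3 therefore provide $\mathcal X,Q,e,u$, with $Q\in\mathcal S_2$.

Extend $e$ and $u$ to the disjoint union of $\mathcal X$ and $\mathcal Y$ by giving both the value $\theta$ on $\mathcal Y$, and let
$$K=(Q\oplus T)+e\otimes u .$$
This operator is Hilbert-Schmidt. Its kernel is at least $\theta^2/2$ on $\mathcal Y\times\mathcal Y$, and at least $(\inf e)(\inf u)$ elsewhere. The associated function $\Delta$ is
$$\Delta=F/D_A-J=F_0/D_A ,$$
which vanishes at 1.

By (2), Lemma 3(i), and Lemma 4, the nonzero eigenvalues of $K$ are those of $T$ together with the reciprocals of the zeros of $F_0$. That is, they are 1 and the members of $\Lambda$. The remaining hypotheses of Lemma 2, with $Q\oplus T$ in place of $Q$, follow from Lemma 3(iii) and Lemma 4. Lemma 2 now gives the required chain.

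**Proof of Theorem 3(c).** Let $\Lambda$ satisfy $(C_1)$, and take $E(\zeta)=1-\zeta$. Then $D(z)=(1-z)\prod E(\lambda z)$ is a Perron function. If $\Lambda$ is finite, we use Remark (I) of Section 3. Otherwise choose $\theta$ by (7). Choose $\Lambda_0$ so that $|F_0-D|\le\eta/2$ on $|z|\le R$ and so that $S=\sum_j\sigma_j\le\theta^2/8$.

For each $j$, take a real $2\times2$ matrix $M^{(j)}$, with entries at most $\sigma_j$ in absolute value, whose nonzero eigenvalues are the members of $\Lambda$ indexed by $j$. Let $\mathcal Y$ contain one copy of $\{-1,1\}^2$ for each $j$, with total mass $\sigma_j/S$ spread uniformly. Let $T$ be the direct sum of the operators with kernels
$$\frac S{\sigma_j}\sum_{a,b=1}^2M^{(j)}_{ab}\,\omega_a\omega'_b .$$
The $j$th summand acts as $M^{(j)}$ on the span of the two coordinate functions, and as 0 on the orthogonal complement. So $T\in\mathcal S_1$, and its nonzero eigenvalues are the members of $\Lambda\setminus\Lambda_0$. Its kernel is bounded by $4S\le\theta^2/2$, and $T1=T^*1=0$.

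The proof of Theorem 2 now applies with $J(z)=\theta^2z$. This time $F$ is a polynomial, so Lemma 3(iv) gives $Q\in\mathcal S_1$.

**Remarks**

(I) Replacing each state $x$ by an interval of length $\pi(x)$ changes neither the nonzero eigenvalues nor the nonzero singular values. So the chains in Theorems 1, 2, and 3(b) may also be taken to live on $[0,1]$, with Lebesgue measure as their stationary distribution.

(II) Reversible chains obey further restrictions, which we do not characterize. For instance, a compact self-adjoint $P$ with $\Lambda(P)$ finite has finite rank, and the approximation in Section 1 gives $\operatorname{tr}P\ge0$. Thus the list $(-0.6,-0.6)$ occurs for a Hilbert-Schmidt everywhere-positive chain, but for no reversible or finite one.

(III) We do not know whether the logarithmic condition in Theorem 3(b) can be removed for $r=3,4,\dots$. We also leave open the trace class on general state spaces. There the trace of $P$ can vanish, as it does for $p(x,y)=1-\cos(x-y)$ on the circle.
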